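\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\bar x}
\newcommand{\eps}{\varepsilon}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ssstar}{semismooth$^{*}$ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{On the cost of the approximation step\\ in the semismooth* Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
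{\bf Abstract.} The \ssstar Newton method converges locally superlinearly for every \ssstar and strongly metrically regular mapping, provided that each iteration is supplied with an approximate projection onto the graph. We show that this approximation step can be as expensive as an exhaustive search. We consider equations $F(x)=0$ in a fixed dimension $n\ge2$, where $F$ is a homeomorphism whose inverse has bounded continuous derivatives of orders $1,\dots,p$. Methods may be randomized and may use all local information on $F$ at the points where they evaluate it. Let $F$ be H\"older calm of order $\alpha$ at the solution. If $p\alpha\ge1$, one evaluation per iteration gives superlinear convergence. If $p\alpha<1$, the optimal worst-case number of evaluations for reaching the residual $\eps$ is $\eps^{-n(1/(p\alpha)-1)}$, up to logarithmic factors. Without a calmness assumption no bound is possible, even for $p=\infty$. For $p=1$, no modulus of continuity $\omega$ of $F$ with $\omega(t)/t\to\infty$ as $t\downarrow0$ guarantees even R-linear convergence.

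{\bf Key words.} Newton method, semismoothness$^*$, approximation step, strong metric regularity, calmness, oracle complexity.

{\bf AMS Subject classification.} 65K15, 65H10, 65Y20, 49J53.
}

\section{Introduction}

In \cite{GO21}, Gfrerer and Outrata introduced the \ssstar Newton method for the inclusion $0\in F(x)$. Each iteration has two parts. The \emph{approximation step} replaces the iterate $x$ by a point $(\hat x,\hat y)\in\gph F$ with
\begin{equation}\label{EqAppr}
\norm{(\hat x-\xb,\hat y)}\le L\norm{x-\xb},
\end{equation}
where $\xb$ is the solution and $L$ is a constant. The \emph{Newton step} then solves a linear system built from the coderivative at $(\hat x,\hat y)$. Local superlinear convergence holds whenever $F$ is \ssstar at $(\xb,0)$ and strongly metrically regular around this point \cite[Theorems 4.4 and 4.7]{GO21}. The method has since been adapted to mappings with subspace containing derivatives \cite{GO22}, applied to contact problems \cite{GMOV} and given a semilocal theory \cite{Ro}. A related scheme for mappings whose graph is a manifold is due to Lewis and Wylie \cite{LeWy}.

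These results count iterations. For several structured generalized equations the approximation step reduces to a quadratic program or a forward-backward step. Chen, Sun and Zhang \cite{ChSuZh} observed that few implementations are available, and showed that these two lead to G-semismooth Newton methods for Lipschitzian equations. The convergence theorem of \cite{GO21} reaches further, since it also covers continuous equations which are not Lipschitzian. There, however, the obvious choice $(\hat x,\hat y)=(x,F(x))$ satisfies \eqref{EqAppr} only if $F$ is calm at $\xb$, see \cite[Remark 4.6]{GO21}. One may ask whether a more elaborate use of values and derivatives of $F$ can replace calmness. If so, semismoothness$^*$ and strong metric regularity alone would give a method which is fast in terms of evaluations.

We prove that this is impossible for every $n\ge2$, and we determine what a lack of calmness costs. Let $F$ be a homeomorphism of $\R^n$ whose inverse has bounded continuous derivatives of orders $1,\dots,p$. Such a mapping satisfies both assumptions of \cite[Theorem 4.7]{GO21} at every point of its graph. We admit all methods, deterministic or randomized, which learn about $F$ only through its germs at points of their choice. Our results are the following.
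\begin{enumerate}
\item Suppose that $\norm{F(x)}=O(\norm{x-\xb}^\alpha)$. For $p\alpha\ge1$ a classical iteration with one evaluation per step converges superlinearly. For $p\alpha<1$ the optimal worst-case number of evaluations for reaching $\norm{F(x)}\le\eps$ is, up to logarithmic factors,
\begin{equation}\label{EqTheta}
\eps^{-\theta},\qquad \theta:=n\Big(\frac1{p\alpha}-1\Big).
\end{equation}
The upper bound is attained by an exhaustive search.
\item Without a calmness assumption, the number of evaluations can exceed any prescribed function of $\eps$ along a sequence $\eps\downarrow0$, even if $F^{-1}$ is of class $C^\infty$.
\item Let $p=1$ and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then no method converges R-linearly for all $F$ with modulus of continuity $O(\omega)$.
\end{enumerate}
For example, let $p=2$ and $\alpha=1/4$. The \ssstar Newton method converges quadratically and needs $O(\log\log(1/\eps))$ iterations, but in the worst case their approximation steps require about $\eps^{-n}$ evaluations. The third result shows that the calmness requirement of \cite[Remark 4.6]{GO21} cannot be relaxed by any factor tending to infinity.

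The closest earlier lower bounds known to us concern equations without regularity. Sikorski \cite{Si} showed that grid search is essentially optimal for Lipschitzian mappings which are only known to have a zero. Hirsch, Papadimitriou and Vavasis \cite{HPV} and Chen and Deng \cite{ChDe} obtained bounds which are polynomial in $1/\eps$ for Brouwer fixed points. Neither injectivity nor an error bound is imposed in these works. Lower bounds for well-conditioned problems, such as the recent one for contractions and higher-order oracles in \cite{JaRy}, give a linear rate in sufficiently high dimension. On the positive side, Charisopoulos and Davis \cite{ChDa} obtain superlinear convergence at isolated solutions of Lipschitzian semismooth equations under an error bound alone. In our examples the dimension is fixed, the inverse is globally Lipschitzian, and the slow convergence persists asymptotically on a single equation.

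Strong regularity is the main obstacle to the construction. It provides a short path $t\mapsto F^{-1}(tF(x))$ from every point $x$ to the solution, along which the residual decreases. Hence a zero cannot simply be planted in one cell of a grid. We route all the necessary changes through thin walls between the cells, and we displace the walls at random so that no method finds them.

Section 2 describes the class of equations and the model of computation. The upper bounds are derived in Section 3. Section 4 contains the construction at a single scale. In Section 5 infinitely many scales are combined to prove the lower bounds.

We write $\norm{\cdot}$ for the Euclidean norm and the induced norms of multilinear mappings, and $\norm{\cdot}_\infty$ for the maximum norm. $\B_r(x)$ is the closed ball with center $x$ and radius $r$, $\B_r:=\B_r(0)$, $Id$ is the identity and $e:=(1,\dots,1)\in\R^n$. Smooth means of class $C^\infty$, and all diffeomorphisms are smooth. The letters $c,C$ denote positive constants which may change from line to line. The constants $C_j$ depend only on $n$ and $j$.

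\section{Preliminaries}

Let $F:\R^n\rightrightarrows\R^n$ have a closed graph. Its limiting coderivative at $(x,y)\in\gph F$ is defined by $x^*\in D^*F(x,y)(y^*)\Leftrightarrow(x^*,-y^*)\in N_{\gph F}(x,y)$, where $N_{\gph F}$ is the limiting normal cone. By \cite[Corollary 3.3]{GO21}, $F$ is \emph{semismooth$^*$} at $(\xb,\bar y)\in\gph F$ if and only if for every $\eps>0$ the inequality
\begin{equation}\label{EqSS}
|\skalp{x^*,x-\xb}-\skalp{y^*,y-\bar y}|\le\eps\norm{(x-\xb,y-\bar y)}\,\norm{(x^*,y^*)}
\end{equation}
holds for all $(x,y)\in\gph F$ near $(\xb,\bar y)$ and all $x^*\in D^*F(x,y)(y^*)$. The mapping is \emph{strongly metrically regular} around $(\xb,\bar y)$ if $F^{-1}$ has a single-valued Lipschitzian localization around $(\bar y,\xb)$.

In the Newton step of \cite[Algorithm 2]{GO21} one selects $n$ pairs with $x_i^*\in D^*F(\hat x,\hat y)(y_i^*)$. The vectors $x_i^*$ and $y_i^*$ form the rows of matrices $A$ and $B$, respectively, and $A$ has to be nonsingular. The next iterate is $x^+=\hat x-A^{-1}B\hat y$.

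\begin{definition}\label{DefClass}
For $p\in\{1,2,\dots,\infty\}$, let $\F_p$ be the class of homeomorphisms $F:\R^n\to\R^n$ such that $S:=F^{-1}$ is of class $C^p$ and $\nabla^jS$ is bounded for each integer $1\le j\le p$. The unique zero of $F$ is denoted by $\xb:=S(0)$. For $p<\infty$ and $\alpha\in(0,1]$, we say that $F\in\F_p$ belongs to $\F_{p,\alpha}$, with constants $\kappa,\mu>0$, if $\norm{\nabla^jS}\le\kappa$ for $1\le j\le p$ and
\begin{equation}\label{EqCalm}
\norm{S(y)-\xb}\ge\mu\norm{y}^{1/\alpha}\quad\forall y\in\B_1.
\end{equation}
\end{definition}

Since $F$ is a homeomorphism, \eqref{EqCalm} holds with some $\mu$ exactly when $\norm{F(x)}=O(\norm{x-\xb}^\alpha)$ as $x\to\xb$. This is H\"older calmness of order $\alpha$, and for $\alpha=1$ it is calmness.

\begin{proposition}\label{PropNewton}
Every $F\in\F_1$ is \ssstar at, and strongly metrically regular around, each point of its graph. An iteration of the \ssstar Newton method which obeys \eqref{EqAppr} yields $\norm{x^+-\xb}=o(\norm{x-\xb})$ as $x\to\xb$. If $F\in\F_2$, it yields $\norm{x^+-\xb}=O(\norm{x-\xb}^2)$.
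\end{proposition}
\begin{proof}
Strong metric regularity holds because $S$ is Lipschitzian. The graph of $F$ is the $C^1$ manifold $\{(S(y),y)\mid y\in\R^n\}$, so that $x^*\in D^*F(x,y)(y^*)$ means $y^*=\nabla S(y)^Tx^*$. The left-hand side of \eqref{EqSS} is therefore $|\skalp{x^*,S(y)-S(\bar y)-\nabla S(y)(y-\bar y)}|$, and \eqref{EqSS} follows from the continuity of $\nabla S$. Further, $B=A\nabla S(\hat y)$ and hence $x^+-\xb=S(\hat y)-S(0)-\nabla S(\hat y)\hat y$. This is $o(\norm{\hat y})$ for $F\in\F_1$ and $O(\norm{\hat y}^2)$ for $F\in\F_2$. It remains to apply \eqref{EqAppr}.
\end{proof}

A point of $\gph F$ nearest to $(x,0)$ always obeys \eqref{EqAppr} with $L=2$. To measure the work hidden in this step we use a local oracle in the sense of Nemirovsky and Yudin \cite{NeYu}. Two mappings have the same \emph{germ} at $x$ if they coincide on some neighborhood of $x$.

\begin{definition}\label{DefMethod}
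A \emph{deterministic local method} generates \emph{queries} $x^{(1)},x^{(2)},\dots$ and \emph{estimates} $\tilde x^{(1)},\tilde x^{(2)},\dots$ in $\R^n$. Here $x^{(1)}$ is the starting point, and $x^{(k+1)}$ and $\tilde x^{(k)}$ are functions of $x^{(1)}$ and of the germs of $F$ at $x^{(1)},\dots,x^{(k)}$. A general \emph{local method} may also depend on a random seed which is independent of $F$. We put
\[
N(\eps):=\inf\{k\mid\norm{F(x^{(k)})}\le\eps\}\in\{1,2,\dots,\infty\}.
\]
\end{definition}

A query at $x$ reveals $F(x)$, all derivatives and coderivatives of $F$ at $x$, and all derivatives of $S$ at $F(x)$. Memory and arithmetic are free. A method which stops is regarded as repeating its last query and estimate. Taking $\tilde x^{(k)}=x^{(k)}$ is allowed.

\begin{remark}\label{RemFubini}\rm
Following Yao \cite{Yao}, we prove lower bounds by choosing $F$ at random, with a distribution which does not depend on the method. As usual, queries and estimates are assumed to be jointly measurable in the starting point, the seed and the random parameters of $F$. Suppose that, for each fixed starting point, a method is slow almost surely. By Fubini's theorem there is then one fixed $F$ on which it is slow for Lebesgue almost every starting point and almost every seed. Thus our asymptotic bounds apply to starting points arbitrarily close to $\xb$.
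\end{remark}

\section{Two local methods}

Let $F\in\F_{p,\alpha}$ with constants $\kappa,\mu$, and let $S^j_y$ be the Taylor polynomial of $S$ of degree $j\le p$ at $y$. It is available after one query at $S(y)$. The first method is the classical iteration by inverse Taylor expansion, cf.\ \cite{Tr}. For $p=1$ it is the \ssstar Newton method with $\hat x=x$.

\begin{proposition}\label{PropFast}
If $p\alpha\ge1$, then the iteration $x^{(k+1)}=S^p_{F(x^{(k)})}(0)$ converges superlinearly to $\xb$ from all starting points sufficiently close to $\xb$.
\end{proposition}
\begin{proof}
For $y=F(x)$, the continuity of $\nabla^pS$ and \eqref{EqCalm} give $\norm{S^p_y(0)-\xb}=o(\norm{y}^p)=o(\norm{x-\xb}^{p\alpha})$.
\end{proof}

Now let $p\alpha<1$. Choose $h_0\in(0,\frac12]$ with $2\kappa h_0^p<2^{-1/\alpha}\mu$ and put $h(t):=h_0t^{1/(p\alpha)}$. With each $y\ne0$ we associate the compact set
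\[
E(y):=S^{p-1}_y\big(\B_{h(\norm y)}(y)\big)+\B_{\kappa h(\norm y)^p}.
\]
For $p=1$ this is a ball around the queried point, and only values of $F$ are needed.

\begin{algorithm}[Search by exclusion]\label{AlgExcl}\mbox{}\\
1. Choose $x^{(1)}$, put $U:=\B_{\kappa\norm{F(x^{(1)})}}(x^{(1)})$ and $k:=1$.\\
2. Compute $y^{(k)}:=F(x^{(k)})$ and let $\tilde x^{(k)}$ be a query with the smallest residual so far. Stop if $y^{(k)}=0$.\\
3. Choose any $x^{(k+1)}\in U\setminus\bigcup_{j\le k}E(y^{(j)})$, increase $k$ by one and return to 2.
\end{algorithm}

\begin{theorem}\label{ThUpper}
Let $F\in\F_{p,\alpha}$ with known constants $\kappa,\mu$, let $p\alpha<1$ and let $\theta$ be given by \eqref{EqTheta}. If $x^{(1)}$ is sufficiently close to $\xb$, then Algorithm \ref{AlgExcl} is well defined and
\[
N(\eps)\le C\eps^{-\theta}\quad\forall\eps\in(0,1],\qquad\norm{\tilde x^{(k)}-\xb}\le Ck^{-1/\theta}\quad\forall k,
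\]
where $C$ depends only on $n,p,\alpha,\kappa,\mu$.
\end{theorem}
\begin{proof}
We have $\xb\in U$, because $S$ is Lipschitzian with modulus $\kappa$. For $x^{(1)}$ close to $\xb$ we also have $\norm{F}\le\frac12$ on $U$.

Let $0<t:=\norm y\le\frac12$ and $z\in\B_{h(t)}(y)$. Taylor's formula gives $\norm{S(z)-S_y^{p-1}(z)}\le\kappa h(t)^p$. Since $h(t)\le t/2$, we have $t/2\le\norm z\le1$, and \eqref{EqCalm} gives $\norm{S(z)-\xb}\ge\mu(t/2)^{1/\alpha}>2\kappa h(t)^p$. Consequently
\[
S\big(\B_{h(t)}(y)\big)\subseteq E(y)\quad\text{and}\quad\xb\notin E(y).
\]
By the second relation, step 3 can always be performed. By the first, $\norm{y^{(k)}-y^{(j)}}>h(\norm{y^{(j)}})$ whenever $k>j$.

Comparing volumes, we see that at most $(5t/h(t))^n=(5/h_0)^nt^{-\theta}$ of the points $y^{(k)}$ satisfy $t<\norm{y^{(k)}}\le2t$. Summation over $t=2^i\eps$, $i\ge0$, shows that at most $C\eps^{-\theta}$ queries have a residual larger than $\eps$. Both estimates follow, the second one because $\norm{\tilde x^{(k)}-\xb}\le\kappa\norm{F(\tilde x^{(k)})}$.
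\end{proof}

\section{On hiding the zero of a diffeomorphism}\label{SecBlock}

From now on $n\ge2$. For an integer $m\ge1$ we put
\[
w:=40n,\qquad\ell_m:=w(m+1)2^m,\qquad\rho_m:=36n^2\ell_m,\qquad k_m:=\lfloor2^{nm}/m\rfloor.
\]
The aim of this section is to hide a zero in one of $2^{nm}$ unit balls inside $\B_{\rho_m}$, while the derivatives of the inverse mapping grow only polynomially in $m$. We fix $m$ and write $\ell:=\ell_m$ and $R:=6n\ell$.

We start with a subset of the real line. An interval of \emph{level} $j$ has length $w(j+1)2^j$. For $j\ge1$ we cut it, from left to right, into a \emph{gap} of length $w2^j$ and two intervals of level $j-1$. Begin with the interval of level $m$ whose gap has midpoint $\ell$, and cut repeatedly. This leaves $2^m$ intervals of level $0$. Let $D$ be the set of their midpoints. Distinct points of $D$ are at least $w$ apart.

For $d\in D$ and $1\le j\le m$, let $u_j(d)$ be the midpoint of the gap of the interval of level $j$ containing $d$. Put $u_0(d):=d-w/2$. Then $\ell=u_m(d)<\dots<u_0(d)<d$ and
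\begin{equation}\label{EqGaps}
d-u_j(d)\le w(j+1)2^j,\qquad\dist(u_j(d),D)\ge w2^{j-1},\qquad j=0,\dots,m.
\end{equation}
In particular, $D\subseteq[\ell+w2^{m-1},2\ell]$. With $H:=\{t\in[-R,R]\mid\dist(t,D)\ge3\}$ we define the \emph{walls} and the \emph{cells} by
\[
W:=\{y\in[-R,R]^n\mid y_i\in H\text{ for some }i\},\qquad Q_\tau:=\tau+[-3,3]^n\quad(\tau\in D^n).
\]
These compact sets cover $[-R,R]^n$. The cells are pairwise disjoint, and $\B_\ell\subseteq W$.

The first lemma moves the unit ball into a prescribed cell without disturbing the other cells. The estimate \eqref{EqClear} in its proof is a twisted cone condition of the kind introduced by John \cite{Jo}.

\begin{lemma}\label{LemPush}
For every $\tau\in D^n$ there is a diffeomorphism $\Phi_\tau$ of $\R^n$ such that $\Phi_\tau(y)=\tau+y$ for $y\in\B_1$, $\Phi_\tau(y)=y$ for $y\notin W\cup Q_\tau$, and $\norm{\nabla^j\Phi_\tau}\le C_jm^j$ for all $j\ge1$.
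\end{lemma}
\begin{proof}
We first construct a path from $0$ to $\tau$. Put $v^j:=(u_j(\tau_1),\dots,u_j(\tau_n))$, so that $v^m=\ell e$ and $v^0=\tau-\frac w2e$. The path arrives at $v^m$ along the ray $v^m-\R_+e$. For $j=m,\dots,1$ it passes from $v^j$ to $v^{j-1}$ by increasing one coordinate after the other. It then leaves along $v^0+\R_+e$.

All coordinates are nondecreasing along the path. It therefore has a parametrization $\gamma_0:\R\to\R^n$ with $\skalp{e,\gamma_0(t)}=t$, and $\gamma_0$ is Lipschitzian with modulus $1$. We have $\gamma_0(0)=0$ and $\gamma_0(T)=\tau$, where $T:=\skalp{e,\tau}\in[n\ell,2n\ell]$. With $\Lambda:=4n(m+1)$ we claim that
\begin{equation}\label{EqClear}
\norm{\gamma_0(t)-\tau'}_\infty\ge\max\Big\{\frac w2,\frac{T-t}{\Lambda}\Big\}\quad\forall t\le T\ \ \forall\tau'\in D^n\setminus\{\tau\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\gamma_0(t)=v^m-se$ with $s\ge0$, the left-hand side is at least $w2^{m-1}+s$, whereas $T-t\le n\ell+ns$.
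\item If $\gamma_0(t)$ lies between $v^j$ and $v^{j-1}$, then some coordinate $i$ equals $u_j(\tau_i)$ or $u_{j-1}(\tau_i)$, because $n\ge2$. By \eqref{EqGaps}, the left-hand side is at least $w2^{j-2}$, whereas $T-t\le nw(j+1)2^j$.
\item If $\gamma_0(t)=\tau-se$ with $0\le s\le w/2$, the left-hand side is at least $w/2$, whereas $T-t\le nw/2$.
\end{itemize}
In each case \eqref{EqClear} follows.

Let $\gamma$ be the convolution of $\gamma_0$ with a fixed even mollifier supported in $[-1,1]$. Then $\skalp{e,\gamma(t)}=t$, $\norm{\gamma(t)-\gamma_0(t)}\le1$ and $\norm{\nabla^j\gamma}\le C_j$ for $j\ge1$. Since $\gamma_0$ is affine on the two rays,
\begin{equation}\label{EqEnds}
\gamma(t)=\tfrac tne\quad\text{and}\quad\gamma(T+t)=\tau+\tfrac tne\qquad\text{for }|t|\le n.
\end{equation}
The mapping $(t,z)\mapsto\gamma(t)+z$ is a diffeomorphism of $\R\times e^\perp$ onto $\R^n$. Its inverse is given by $t=\skalp{e,y}$, $z=y-\gamma(t)$.

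Next we define a displacement along the path. Put $b:=n+1$, $\vartheta:=T/(T+b)<1$ and, for $(t,z)\in\R\times e^\perp$,
\[
g_0(t,z):=\Big(\min\big\{T,\ T+b+t,\ \vartheta\big(T+2b-t-2\Lambda(\norm z-b)_+\big)\big\}\Big)_+,
\]
where $(\cdot)_+$ is the positive part. The function $g_0$ has compact support and is Lipschitzian with modulus $1+2\Lambda$. It equals $T$ for $|t|\le b$, $\norm z\le b$, and $g_0(t,z)+\vartheta t$ is nondecreasing in $t$. Let $g$ be its convolution with a fixed mollifier supported in the unit ball of $\R\times e^\perp$, and define
\[
\Phi_\tau(\gamma(t)+z):=\gamma\big(t+g(t,z)\big)+z.
\]
Since $g$ has compact support and $1+\partial_tg\ge1-\vartheta>0$, this is a diffeomorphism. We have $\norm{\nabla^jg}\le C_jm$ for $j\ge1$, and the chain rule gives the asserted bounds on the derivatives. For $y\in\B_1$ we have $|t|\le n$ and, by \eqref{EqEnds}, $z$ is the orthogonal projection of $y$ onto $e^\perp$. Hence $\norm z\le1$, $g(t,z)=T$ and $\Phi_\tau(y)=\tau+y$.

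Finally, let $y=\gamma(t)+z$ satisfy $\Phi_\tau(y)\ne y$. Then $g_0(t',z')>0$ at some point $(t',z')$ within distance $1$ of $(t,z)$. Thus
\[
-T-b<t'<T+2b\quad\text{and}\quad\norm{z'}\le b+\frac{T+2b-t'}{2\Lambda}.
\]
For $t'':=\min\{t',T\}$ we obtain
\begin{equation}\label{EqTube}
\norm{y-\gamma_0(t'')}\le\norm z+1+|t-t''|\le4b+3+\frac{T-t''}{2\Lambda}.
\end{equation}
The maximum in \eqref{EqClear} is at least the mean of its two entries. Therefore, for every $\tau'\in D^n\setminus\{\tau\}$,
\[
\norm{y-\tau'}_\infty\ge w/4-4b-3=6n-7>3,
\]
that is, $y\notin Q_{\tau'}$. Moreover, \eqref{EqTube} and $|t''|\le T+b$ give $\norm y\le2T+6b+3\le3T\le R$. It follows that $y\in W\cup Q_\tau$.
\end{proof}

The second lemma compresses the walls. Its derivative bounds do not depend on how thin the walls become.

\begin{lemma}\label{LemCompress}
There is a compact set $Z\subseteq[-3R,3R]^n$, contained in finitely many hyperplanes of the form $\{x\mid x_i=\mathrm{const}\}$, such that for every $s\in(0,\frac14]$ some diffeomorphism $\Pi$ of $\R^n$ has the following properties.
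\begin{enumerate}
\item[(i)] $\Pi=Id$ outside $[-6R,6R]^n$, and $\norm{\nabla^j\Pi}\le C_j$ for all $j\ge1$.
\item[(ii)] $\Pi(W)\subseteq Z+\B_s$.
\item[(iii)] $\Pi(\tau+y)=\Pi(\tau)+y\notin Z+\B_{1/2}$ for all $\tau\in D^n$ and $y\in\B_1$.
\item[(iv)] A ball of radius $r\ge2$ contains at most $r^n$ of the points $\Pi(\tau)$, $\tau\in D^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By mollifying the indicator function of $H+[-\frac12,\frac12]$ we get a smooth $\beta:\R\to[0,1]$ with $\norm{\nabla^j\beta}\le C_j$, which equals $1$ on $H$ and vanishes where $\dist(\cdot,H)\ge1$. Note that $\int\beta\le3R$. Fix a smooth $\psi_0\ge0$ with support in $[2,3]$ and integral $1$, and put $\psi(t):=R^{-1}(\int\beta)\psi_0(t/R)$. For $\eta\in[0,1]$ let
\[
\pi_\eta(t):=t+(1-\eta)\int_{-\infty}^t(\psi-\beta).
\]
Then $\pi_\eta'\ge\eta$, $|\pi_\eta(t)-t|\le3R$, $\norm{\nabla^j\pi_\eta}\le C_j$ for $j\ge1$, and $\pi_\eta(t)=t$ for $|t|\ge3R$. Further, $\pi_\eta'=\eta$ on $H$ and $\pi_\eta'=1$ on $D+[-2,2]$.

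Fix a smooth $\chi_0:\R\to[0,1]$ which equals $1$ on $[-3,3]$ and vanishes outside $[-6,6]$. Put $\chi(t):=\chi_0(t/R)$ and
\[
\Pi_\eta(y)_i:=y_i+\big(\pi_\eta(y_i)-y_i\big)\prod_{l\ne i}\chi(y_l),\qquad i=1,\dots,n.
\]
This mapping satisfies (i), because the derivatives of $\chi$ are $O(1/R)$. On $[-3R,3R]^n$ it applies $\pi_\eta$ to each coordinate.

Let $\eta>0$ and consider the mapping which changes only the $i$-th coordinate, according to the above formula. The new coordinate has derivative at least $\eta$ with respect to $y_i$, and it equals $y_i$ for $|y_i|\ge3R$. So this mapping is a diffeomorphism and leaves $\chi(y_i)$ unchanged. Hence $\Pi_\eta$ is the composition of these $n$ mappings and is a diffeomorphism as well.

Put $Z:=\Pi_0(W)$. The set $H$ has finitely many components and $\pi_0$ is constant on each of them, so $Z$ has the required form. We take $\Pi:=\Pi_\eta$ with $\eta>0$ so small that $\norm{\Pi_\eta-\Pi_0}\le s$ everywhere. This gives (ii). Since $\pi_0$ is nondecreasing and has slope $1$ on $D+[-2,2]$, we have $\dist(\Pi_0(\tau),Z)\ge2$. As $\Pi$ is a translation on $\tau+[-2,2]^n$, (iii) follows. Lastly, the points of $\pi_\eta(D)$ are at least $4$ apart. An interval of length $2r$ contains at most $r/2+1\le r$ of them, which proves (iv).
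\end{proof}

A method which knew $Z$ could still query inside the walls. We prevent this by nested random displacements, of which each query is likely to reveal at most one. Arguments of this type are familiar from lower bounds for randomized optimization, see, e.g., \cite{WoSr}.

\begin{lemma}\label{LemHide}
Let $Z$ be as in Lemma \ref{LemCompress}. There are $s\in(0,\frac14]$ and a finite family of diffeomorphisms $\Theta_\xi$ of $\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\Theta_\xi=Id$ outside $Z+\B_{1/2}$, and $\norm{\nabla^j\Theta_\xi}\le2$ for $1\le j\le m$.
\item[(ii)] Let $\xi$ be uniformly distributed, and apply a deterministic local method with a fixed starting point to $\Theta_\xi^{-1}$. The probability that one of its first $k_m$ queries lies in $\Theta_\xi(Z+\B_s)$ is at most $1/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $k:=k_m$. Let $Z$ be covered by $J$ hyperplanes of the stated form and put $I:=mkJ$. We define radii $s_l$ and sets $Z_l:=Z+\B_{s_l}$ recursively, starting with $s_0:=\frac12$. Given $s_{l-1}$, choose a smooth function $\beta_l$ which equals $1$ on $Z+\B_{s_{l-1}/2}$ and vanishes outside $Z_{l-1}$. Choose $h_l>0$ so small that the derivatives of $Ih_l\beta_le$ of orders $1,\dots,m$ are bounded by $2^{-l-1}$. Then put $s_l:=\min\{s_{l-1}/2,h_l/3\}$. For $\xi\in\{1,\dots,I\}^k$ let
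\[
\Theta^l:=Id+\sum_{i\le l}\xi_ih_i\beta_ie,\qquad\Theta_\xi:=\Theta^k,\qquad s:=s_k.
\]
Any sum of distinct terms $\xi_ih_i\beta_ie$ is Lipschitzian with modulus $\frac12$, so adding it to $Id$ produces a diffeomorphism. Property (i) is clear.

The diffeomorphism $Id+\sum_{i>l}\xi_ih_i\beta_ie$ is the identity outside $Z_l$ and hence maps $Z_l$ onto itself. Since $\beta_1,\dots,\beta_l$ equal $1$ on $Z_l$, we get
\[
\Theta_\xi(Z_l)=\Theta^l(Z_l)=Z_l+\sum_{i\le l}\xi_ih_ie=:V_l.
\]
Outside the compact set $V_l$ the mappings $\Theta_\xi^{-1}$ and $(\Theta^l)^{-1}$ coincide.

Consider an auxiliary run of the method, in which the $l$-th query is answered by the germ of $(\Theta^l)^{-1}$. In this run the $l$-th query depends only on $\xi_1,\dots,\xi_{l-1}$. Fix these numbers. Since $2s_l<h_l$, each of the $J$ hyperplanes accounts for at most one value of $\xi_l$ for which the query lies in $V_l$. Thus, with probability at least $1-kJ/I=1-1/m$, the $l$-th query lies outside $V_l$ for every $l\le k$. In this case the first $k$ auxiliary answers are the true ones, so the auxiliary and the true run agree. Since $V_k\subseteq V_l$, property (ii) follows.
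\end{proof}

\begin{proposition}\label{PropBlock}
For every $m\ge1$ there is a finite family $\Sigma_m$ of diffeomorphisms $\sigma$ of $\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $\sigma(y)=y$ for $\norm y\ge\rho_m$, and $\sigma(y)=\sigma(0)+y$ for $\norm y\le1$.
\item[(ii)] $\norm{\nabla^j\sigma}\le C_jm^j$ for all $j\ge1$.
\item[(iii)] Let $\sigma$ be uniformly distributed in $\Sigma_m$, and apply a deterministic local method with a fixed starting point to $\sigma^{-1}$. Then, with probability at least $1-3/m$,
\[
\norm{\sigma^{-1}(x^{(k)})}>\ell_m\quad\forall k\le k_m\qquad\text{and}\qquad\norm{\tilde x^{(k_m)}-\sigma(0)}>2^m/m.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Take $Z$ from Lemma \ref{LemCompress}, then $s$ and $\Theta_\xi$ from Lemma \ref{LemHide}, and then the mapping $\Pi$ which belongs to this $s$. The family is indexed by the pairs $(\xi,\tau)$ and consists of
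\[
\sigma:=\Theta_\xi\circ\Pi\circ\Phi_\tau.
\]
The three lemmas give (i), with $\sigma(0)=\Pi(\tau)$. By the chain rule they give (ii) for $j\le m$. For a fixed $j$, the remaining cases $m<j$ concern finitely many smooth mappings, each equal to $Id$ outside a compact set. They are covered by enlarging $C_j$.

To prove (iii), put $G_\xi:=(\Theta_\xi\circ\Pi)^{-1}$, so that $\sigma^{-1}=\Phi_\tau^{-1}\circ G_\xi$. We compare the true run with the \emph{reference run}, in which the method is applied to $G_\xi$. The reference run does not depend on $\tau$. Each of the following events has probability at most $1/m$.
\begin{itemize}
\item One of the first $k_m$ true queries $x$ satisfies $G_\xi(x)\in W$. Indeed, such a query lies in $\Theta_\xi(Z+\B_s)$. For fixed $\tau$ the germs of $\Theta_\xi^{-1}$ determine those of $\sigma^{-1}$, so Lemma \ref{LemHide} applies.
\item One of the first $k_m$ reference queries $x$ satisfies $G_\xi(x)\in Q_\tau$. Indeed, for fixed $\xi$ this happens for at most $k_m$ of the $2^{nm}$ values of $\tau$.
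\item The $k_m$-th reference estimate lies within distance $2^m/m$ of $\Pi(\tau)$. This follows, for fixed $\xi$, from Lemma \ref{LemCompress}(iv) and $2^m/m\ge2$.
\end{itemize}
Suppose that none of them occurs. The mappings $\sigma^{-1}$ and $G_\xi$ coincide on the open set $\{x\mid G_\xi(x)\notin W\cup Q_\tau\}$. By induction, the two runs have the same first $k_m$ queries and answers, and hence the same $k_m$-th estimate. The values of $\sigma^{-1}$ at these queries lie outside $W\supseteq\B_{\ell_m}$. This proves (iii).
\end{proof}

\section{Lower bounds}

We now place copies of the mappings from Proposition \ref{PropBlock} inside each other. The construction depends on a nondecreasing sequence of positive integers $m_i\to\infty$ and a nonincreasing sequence of reals $a_i\in(0,1]$, $i\ge1$. Put $\delta_0:=1$ and
\[
r_i:=\frac{\delta_{i-1}}2,\qquad\delta_i:=\frac{r_i}{\rho_{m_i}},\qquad\eps_i:=\ell_{m_i}\delta_i=\frac{r_i}{36n^2}.
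\]
Then $r_{i+1}<\delta_i<\eps_i<r_i$. The numbers $r_i$ and $\eps_i$ depend only on $m_1,\dots,m_{i-1}$, so they may be used in the choice of $m_i$.

Fix a smooth nondecreasing function $\zeta$ which vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Define a smooth nondecreasing function $a$ on $(0,\infty)$ by $a(t):=a_1$ for $t\ge r_1$ and
\[
a(t):=a_{i+1}+(a_i-a_{i+1})\zeta(t/\delta_i)\quad\text{for }r_{i+1}\le t\le r_i.
\]
Choose $\sigma_i\in\Sigma_{m_i}$ independently and uniformly at random, and put
\begin{equation}\label{EqS}
S(y):=a(\norm y)\,y+\sum_{i=1}^\infty a_i\big(\delta_i\sigma_i(y/\delta_i)-y\big),
\end{equation}
where the first term is $0$ at $y=0$.

\begin{proposition}\label{PropGlue}
For every choice of the $\sigma_i$, the mapping $S$ is a homeomorphism of $\R^n$ and a diffeomorphism away from the origin. Put $F:=S^{-1}$ and $\xb:=S(0)$.
\begin{enumerate}
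\item[(i)] $S(\B_{\delta_i})$ is a ball, and $\norm{S(y)-\xb}\ge a_i\delta_i/2$ whenever $\norm y\ge\delta_i$.
\item[(ii)] $\norm{\nabla^jS(y)}\le C_ja_im_i^j\delta_i^{1-j}$ for $r_{i+1}\le\norm y\le r_i$ and $j\ge1$. If this bound tends to $0$ as $i\to\infty$ for each integer $1\le j\le p$, then $F\in\F_p$.
\item[(iii)] Apply a local method with a fixed starting point to $F$. For every $i$, each of the inequalities
\begin{align}
N(\eps_i)&\ge N(r_i)+k_{m_i},\label{EqStage}\\
\norm{\tilde x^{(k_{m_i})}-\xb}&\ge a_i\delta_i2^{m_i}/(2m_i)\label{EqStageErr}
\end{align}
holds with probability at least $1-3/m_i$. This remains true if the seed and all $\sigma_l$, $l\ne i$, are fixed.
\end{enumerate}
\end{proposition}
\begin{proof}
The $i$-th term of the series in \eqref{EqS} vanishes for $\norm y\ge r_i$, equals $a_i\delta_i\sigma_i(0)$ for $\norm y\le\delta_i$, and has norm at most $2r_i$. Hence $S$ is continuous, and it is smooth away from $0$. With $z^i:=\sum_{l<i}a_l\delta_l\sigma_l(0)$ we have
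\begin{equation}\label{EqShells}
S(y)=\begin{cases}
a_1y&\text{if }\norm y\ge r_1,\\
z^i+a_i\delta_i\sigma_i(y/\delta_i)&\text{if }\delta_i\le\norm y\le r_i,\\
z^{i+1}+a(\norm y)y&\text{if }r_{i+1}\le\norm y\le\delta_i.
\end{cases}
\end{equation}
In the last case the Jacobian is symmetric with eigenvalues at least $a_{i+1}$. So $\nabla S(y)$ is nonsingular for all $y\ne0$. By \eqref{EqShells}, $S$ maps the shells between the balls $\B_{r_i}\supset\B_{\delta_i}\supset\B_{r_{i+1}}$ bijectively onto the corresponding regions between the balls
\[
\B_{a_ir_i}(z^i)\supset\B_{a_i\delta_i}(z^{i+1})\supset\B_{a_{i+1}r_{i+1}}(z^{i+1}).
\]
The latter shrink to $\lim z^i=\xb$. Thus $S$ is a continuous bijection which is linear outside a compact set, and therefore a homeomorphism. Assertion (i) follows from $S(\B_{\delta_i})=\B_{a_i\delta_i}(z^{i+1})$ and
\begin{equation}\label{EqCenter}
\norm{\xb-z^{i+1}}\le a_{i+1}r_{i+1}\le a_i\delta_i/2.
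\end{equation}

The bound in (ii) follows by scaling from \eqref{EqShells} and Proposition \ref{PropBlock}(ii). Under the additional assumption, the derivatives of orders $1,\dots,p$ of the continuous mapping $S$ tend to $0$ at the origin. Then $S$ is of class $C^p$, and these derivatives are bounded.

For (iii), fix the seed and all $\sigma_l$ with $l\ne i$. Let $S_0$ be the mapping \eqref{EqS} with $\sigma_i$ replaced by $Id$. The first part of the proof applies to $S_0$ as well. Put $u(x):=(x-z^i)/(a_i\delta_i)$. Checking the cases $\norm y\ge r_i$, $\delta_i\le\norm y\le r_i$ and $\norm y\le\delta_i$ with Proposition \ref{PropBlock}(i), we find $S(y)=z^i+a_i\delta_i\sigma_i(u(S_0(y)))$. Hence
\[
F(x)=S_0^{-1}\big(z^i+a_i\delta_i\sigma_i^{-1}(u(x))\big).
\]
Neither $S_0$ nor $u$ depends on $\sigma_i$. The germ of $F$ at $x$ is therefore determined by the germ of $\sigma_i^{-1}$ at $u(x)$, and the substitution $u$ turns the given method into a deterministic local method for $\sigma_i^{-1}$. Since $u(z^{i+1})=\sigma_i(0)$, the claim on \eqref{EqStageErr} follows from Proposition \ref{PropBlock}(iii) and \eqref{EqCenter}.

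Further, $S_0(\B_{\eps_i})=\B_{a_i\eps_i}(z^i)$, so that $\norm{F(x)}>\eps_i$ is equivalent to $\norm{\sigma_i^{-1}(u(x))}>\ell_{m_i}$. The set where $\norm F>r_i$ is the complement of $\B_{a_ir_i}(z^i)$, and on this open set $F=S_0^{-1}$. Consequently $N(r_i)$ and the run up to the choice of query number $N(r_i)$ do not depend on $\sigma_i$. If $N(r_i)=\infty$, then \eqref{EqStage} is trivial. Otherwise we regard this query as the starting point and apply Proposition \ref{PropBlock}(iii) to the rest of the run.
\end{proof}

We shall repeatedly use the following consequence of Fatou's lemma: if the probabilities of a sequence of events tend to $1$, then almost surely infinitely many of the events occur. The first theorem shows that Algorithm \ref{AlgExcl} is optimal up to logarithmic factors.

\begin{theorem}\label{ThSharp}
Let $n\ge2$, let $p\ge1$ be an integer, let $0<\alpha<1/p$ and let $\theta$ be given by \eqref{EqTheta}. There are $\kappa,\mu,c,C>0$, depending only on $n,p,\alpha$, for which the following statements hold.
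\begin{enumerate}
\item[(i)] There is a random $F\in\F_{p,\alpha}$ with constants $\kappa,\mu$ such that, for every local method and every starting point, almost surely
\begin{equation}\label{EqLower}
N(\eps)\ge c\,\eps^{-\theta}|\log\eps|^{-3n-1}
\end{equation}
along a sequence $\eps\downarrow0$. If $p=1$, then almost surely also $\norm{\tilde x^{(k)}-\xb}\ge k^{-1/\theta}(\log k)^{-C}$ for infinitely many $k$.
\item[(ii)] For every sufficiently small $\eps>0$ there is a random $F\in\F_{p,\alpha}$ with constants $\kappa,\mu$, whose zero lies in a fixed ball of radius $C\eps$, such that for every local method and every starting point \eqref{EqLower} holds with probability at least $\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\nu:=\theta/n=1/(p\alpha)-1$. Let $m_i$ be the largest positive integer with
\begin{equation}\label{EqChoice}
m_i^32^{m_i}\le2r_i^{-\nu},
\end{equation}
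and put $a_i:=\delta_i^{p-1}m_i^{-p-1}$. Then $m_i$ is nondecreasing and tends to infinity, and $a_i$ is nonincreasing. For $1\le j\le p$ we have $a_im_i^j\delta_i^{1-j}\le1/m_i$. By Proposition \ref{PropGlue}(ii), $F\in\F_p$, with a bound $\kappa$ which depends only on $n$ and $p$.

From $\rho_m\le Cm2^m$ and \eqref{EqChoice} we get
\[
a_i\delta_i=\frac{r_i^p}{\rho_{m_i}^pm_i^{p+1}}\ge c\Big(\frac{r_i}{m_i^32^{m_i}}\Big)^p\ge c\,r_i^{p(1+\nu)}=c\,r_i^{1/\alpha}.
\]
Every nonzero $y\in\B_1$ satisfies $\delta_i\le\norm y\le\delta_{i-1}=2r_i$ for some $i$. Hence Proposition \ref{PropGlue}(i) gives \eqref{EqCalm}, with $\mu$ depending only on $n,p,\alpha$.

The maximality of $m_i$ yields $2^{m_i}>r_i^{-\nu}(m_i+1)^{-3}$, and \eqref{EqChoice} yields $m_i\le C|\log\eps_i|$. Therefore
\begin{equation}\label{EqCount}
k_{m_i}\ge c\,r_i^{-\theta}m_i^{-3n-1}\ge c\,\eps_i^{-\theta}|\log\eps_i|^{-3n-1}.
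\end{equation}
Almost surely \eqref{EqStage} holds for infinitely many $i$, which proves \eqref{EqLower}. If $p=1$, the right-hand side of \eqref{EqStageErr} is at least $c\,r_im_i^{-4}$. The first inequality in \eqref{EqCount} and $m_i\le\log_2k_{m_i}$ then give the second assertion of (i).

For (ii), take $m_i=1$ for $i<i_0$, and choose the remaining $m_i$ and all $a_i$ as before. Inequality \eqref{EqChoice} remains valid for all $i$, so the same constants $\kappa,\mu$ apply. The estimate \eqref{EqCount} holds for $i=i_0$. As $i_0$ varies, $\eps_{i_0}$ runs through a geometric sequence with ratio $1/(2\rho_1)$. We can thus choose $i_0$ with $\eps\le\eps_{i_0}\le2\rho_1\eps$, and $m_{i_0}\ge6$ if $\eps$ is small. Fix all $\sigma_l$ with $l\ne i_0$. Then $\xb$ lies in the fixed ball $\B_{r_{i_0}}(z^{i_0})$. By Proposition \ref{PropGlue}(iii), we have $N(\eps)\ge N(\eps_{i_0})\ge k_{m_{i_0}}$ with probability at least $\frac12$.
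\end{proof}

Let us translate this into a statement about the approximation step. All queries of an iteration, including one at $\hat x$, are counted as part of this step. The Newton step needs no further query.

\begin{corollary}\label{CorAppr}
Let $n,p,\alpha$ be as in Theorem \ref{ThSharp} and let $L>0$. For every implementation of the \ssstar Newton method as a deterministic local method there is some $F\in\F_{p,\alpha}$ such that the following holds for almost every starting point near $\xb$. If all approximation steps terminate and obey \eqref{EqAppr}, then, along a sequence $\eps\downarrow0$, one of the approximation steps up to the first with $\norm{\hat y}\le\eps$ uses at least $c\,\eps^{-\theta}|\log\eps|^{-3n-2}$ queries.
\end{corollary}
\begin{proof}
Choose $F$ by Theorem \ref{ThSharp}(i) and Remark \ref{RemFubini}. By Proposition \ref{PropNewton}, each iteration near $\xb$ at least halves the error. In view of \eqref{EqAppr}, $\norm{\hat y}\le\eps$ is reached within $O(|\log\eps|)$ iterations. Together these use at least $N(\eps)$ queries.
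\end{proof}

If no calmness is assumed, then no degree of smoothness of the graph limits the cost.

\begin{theorem}\label{ThNoRate}
Let $n\ge2$ and let $\varphi:(0,1)\to\R$ be arbitrary. There is a random $F\in\F_\infty$ such that, for every local method and every starting point, almost surely $N(\eps)>\varphi(\eps)$ along a sequence $\eps\downarrow0$.
\end{theorem}
\begin{proof}
Choose recursively a strictly increasing sequence $m_i$ with $k_{m_i}\ge\varphi(\eps_i)$, and put $a_i:=(\delta_i/m_i)^i$. For $i\ge j$ we have $a_im_i^j\delta_i^{1-j}\le\delta_i$, so $F\in\F_\infty$ by Proposition \ref{PropGlue}(ii). Almost surely \eqref{EqStage} holds for infinitely many $i$.
\end{proof}

At the other extreme, we may let $m_i$ grow very slowly. The mapping $F$ is then almost Lipschitzian, and the costs of the individual scales have to be added up.

\begin{theorem}\label{ThModulus}
Let $n\ge2$ and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a constant $C$ and a random $F\in\F_1$ with
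\begin{equation}\label{EqModulus}
\norm{F(x)-F(x')}\le C\omega(\norm{x-x'})\quad\text{whenever }0<\norm{x-x'}\le1
\end{equation}
such that, for every local method and every starting point, almost surely
\[
\limsup_{k\to\infty}\norm{\tilde x^{(k)}-\xb}^{1/k}\ge1.
\]
\end{theorem}
\begin{proof}
Let $K_m$ be $m^2$ times the largest Lipschitz modulus of the finitely many mappings $\sigma^{-1}$ with $\sigma\in\Sigma_1\cup\dots\cup\Sigma_m$. Then $K_m\ge m^2$. The numbers $\lambda_i:=\inf\{\omega(t)/t\mid0<t\le2^{1-i}\}$ are positive and nondecreasing, and they tend to infinity. Let $m_i$ be the largest $m\le i$ with $K_m\le K_1\lambda_i/\lambda_1$, and put $a_i:=m_i^{-2}$. Then $m_i$ is nondecreasing and tends to infinity, and $F\in\F_1$ by Proposition \ref{PropGlue}(ii).

By \eqref{EqShells}, $\norm{\nabla F}\le K_{m_i}$ outside the ball $S(\B_{\delta_i})$. A segment $[x,x']$ meets this ball in a possibly empty subsegment, on which any two values of $F$ differ by at most $2\delta_i$. Hence
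\[
\norm{F(x)-F(x')}\le K_{m_i}\norm{x-x'}+2\delta_i\quad\forall i.
\]
For $t:=\norm{x-x'}\in(0,1]$ choose $i$ with $\delta_i\le t\le\delta_{i-1}$. Since $\delta_{i-1}\le2^{1-i}$, the right-hand side is at most $3K_{m_i}t\le3K_1\omega(t)/\lambda_1$. This proves \eqref{EqModulus}.

Given a method, we modify it so that each query is followed by a query at the current estimate. Then $\tilde x^{(k)}$ is query number $2k$ of the modified method, to which $N(\cdot)$ now refers. Put $Y_i:=\sum_{j\le i}k_{m_j}$, and let $X_i$ be the sum of $k_{m_j}$ over those $j\le i$ for which \eqref{EqStage} holds. Since $N(\eps_j)\ge N(r_j)\ge N(\eps_{j-1})$ for $j\ge2$ and $N(r_1)\ge1$, we have $N(\eps_i)>X_i$.

The expectation of $Y_i-X_i$ is at most $\sum_{j\le i}3k_{m_j}/m_j=o(Y_i)$. By Markov's inequality, the probability of $X_i\ge Y_i/2$ tends to $1$. So almost surely $N(\eps_i)>Y_i/2$ for infinitely many $i$. For such $i$ and $k:=\lfloor Y_i/4\rfloor$ we have $\norm{F(\tilde x^{(k)})}>\eps_i>\delta_i$, and Proposition \ref{PropGlue}(i) gives
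\[
\norm{\tilde x^{(k)}-\xb}\ge\frac{a_i\delta_i}2=\frac1{2m_i^2}\prod_{j\le i}\frac1{2\rho_{m_j}}\ge\exp\Big(-C\sum_{j\le i}m_j\Big).
\]
Finally, $k_m/m\to\infty$ implies $\sum_{j\le i}m_j=o(Y_i)=o(k)$, and the assertion follows.
\end{proof}

\begin{remark}\rm
All the mappings $F$ above are smooth, with nonsingular Jacobian, at every point other than $\xb$. The restriction $n\ge2$ is necessary, because a homeomorphism of $\R$ is monotone and bisection converges R-linearly. The condition on $\omega$ in Theorem \ref{ThModulus} cannot be dropped either. For $\omega(t)=t$, a mapping $F\in\F_1$ with \eqref{EqModulus} belongs to $\F_{1,1}$, and Proposition \ref{PropFast} gives superlinear convergence.
\end{remark}

\section{Conclusion}

Semismoothness$^*$ and strong metric regularity control the number of Newton steps, but for $n\ge2$ they put no limit on the number of evaluations. Thus the convergence theorem of \cite{GO21} cannot be turned, under its own assumptions, into a rate for methods using local information. An efficient approximation step needs something more, such as calmness or access to a projection or resolvent, as in \cite[Section 5]{GO21} and \cite{GMOV}. For equations with a $C^p$ inverse, H\"older calmness of order $\alpha$ suffices for superlinear convergence exactly when $p\alpha\ge1$. Below this threshold, a search by exclusion reduces the residual at the optimal rate, up to logarithmic factors.

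Two questions are left open. The first is the exact power of the logarithm in Theorem \ref{ThSharp}. The second is the optimal cost when $F$ is H\"older continuous on a neighborhood of $\xb$, and not merely H\"older calm at $\xb$. For $p=1$ and $\alpha<1$, Theorem \ref{ThModulus} excludes linear convergence in this smaller class, but we do not claim that the exponent \eqref{EqTheta} is optimal there.

\end{document}
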